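# Assembly Systems with Time-Invariant Costs: NP-Hardness and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the uncapacitated *assembly problem*, in which an end item with known time-varying demand is built from a tree of components. Every item has a fixed ordering cost and a linear echelon holding cost. Whether this problem is NP-hard is a long-standing question. We prove that it is strongly NP-hard, even with two levels and with costs that do not vary over time. We then classify, for nonnegative time-invariant costs, every class of product structures that is closed under the removal of components. The problem is polynomial if a bounded number of items lie outside a longest production line, and strongly NP-hard if the number of raw materials is unbounded. In every other case it can be solved in time $I^{O(\log I)}$, where $I$ is the input length, and under the Exponential Time Hypothesis it cannot be solved in time $I^{o(\log I)}$. Under that hypothesis, planning two serial lines that feed one final assembly is therefore neither polynomial nor NP-hard.

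## 1 Introduction

Deterministic inventory theory is built on a few basic network structures, and for most of them the complexity of finding an optimal plan has been known for decades. The single item and serial models are polynomial. The joint replenishment and one-warehouse multi-retailer models are NP-hard. The exception is the assembly model, the basic lot-sizing problem of material requirements planning.

Levi, Geunes, Romeijn and Shmoys [10] study assembly systems in which a supplier first selects markets and then plans production for them. Their framework calls an approximation algorithm in the second stage. They point out that, with traditional linear holding costs, it has long been unknown whether this stage is NP-hard at all. The obstacle is that an instance has little room to encode anything. All items face the same demand sequence, and if costs are time-invariant, each item is described by only two numbers. We show that the problem is hard nevertheless, and we determine which product structures make it so.

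**The model.** There are $N$ items, and item 1 is the *end item*. Every other item $i$ is a component of a single *successor* $\sigma(i)$, and this relation forms a tree directed toward item 1. One unit of an item requires one unit of each of its predecessors. The periods are $0,\dots,T-1$. The end item has demand $d_t\ge0$ in period $t$, which must be met on time. There are no capacities, lead times or initial stocks.

Item $i$ incurs a *fixed ordering cost* $K_i\ge 0$ in every period in which it is produced. It also incurs an *echelon holding cost* $h_i\ge0$ per period for every unit in the system, whether that unit is stored separately or inside another item. The goal is to minimize the total cost. All data are rational, and $I$ denotes the input length. We may assume that $d_0>0$ and $N,T\ge2$.

A *raw material* is an item without predecessors, and a *line* is the path from a raw material to the end item. We write $w$ for the number of raw materials and $k$ for the number of items outside a longest line. The *subtree* of $j$ consists of $j$ and all items upstream of it.

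**Related literature.** The single item problem was solved by Wagner and Whitin [14], and the serial problem by Zangwill [15] and Love [12]. For assembly systems, Crowston and Wagner [5] used the optimality of nested plans to obtain a dynamic program that is exponential in $T$. Afentakis, Gavish and Karmarkar [1] developed an exact method based on Lagrangian relaxation. Joneja [9] gave a heuristic with a constant worst-case guarantee. Levi, Roundy and Shmoys [11] gave a primal-dual 2-approximation algorithm, which is the one used in [10].

Arkin, Joneja and Roundy [2] proved NP-hardness for the joint replenishment and distribution structures, and left the assembly structure open. The assembly problem is known to be NP-hard under the more general holding costs of [11], which are specified separately for every item, order period and demand period. Later hardness results concern other models, such as periodic joint replenishment [4] and multi-plant lot-sizing [6]. To our knowledge, the assembly problem with linear holding costs has remained open, even when the rates may depend on the period.

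Our reductions borrow two ideas. Cohen-Hillel and Yedidsion [4] use prime numbers to control which orders can coincide. Grohe [7] and Marx [13] obtain lower bounds by copying variables along connected parts of a constraint graph. We use the Exponential Time Hypothesis (ETH) in the form given by Impagliazzo, Paturi and Zane [8]: 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$.

**Our techniques and results.** We prove three results, all for the time-invariant model above.

1. The problem is strongly NP-hard, even if every component is a raw material that goes directly into the end item (Theorem 1).
2. It can be solved exactly in time $(NT)^{O(k+1)}$, and also in time $(NT)^{O(w^2+w\log T)}$ (Theorem 2).
3. Under ETH, it cannot be solved in time $I^{o(\log I)}$, even for two serial lines that feed the end item (Theorem 3).

Together they classify all classes of structures that are closed under the removal of components (Theorem 4). The two hardness results apply a fortiori to period-dependent holding rates.

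Both reductions use a demand sequence that confines orders to a prescribed set of periods, and makes the holding cost a sum of squared reorder intervals. The two cost parameters of an item then specify a preferred interval and a penalty for deviating from it. The quasi-polynomial algorithm rests on an exchange argument. For fixed $w$, it shows that the horizon can be split recursively so that, in an optimal plan, each piece interacts with the rest through only $O(\log T)$ order periods. The last reduction shows that two lines can make independent use of that many periods.

Section 2 treats two-level systems and introduces the quadratic form of the costs. Section 3 gives the algorithm. Section 4 proves the lower bound for two lines and derives the classification.

## 2 The Two-Level Problem - Strong NP-Hardness

In this section we put the problem in combinatorial form, and then reduce vertex cover to it.

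**Nested plans.** Write $D[a,b)=\sum_{a\le t<b}d_t$ and $D[a,b]=D[a,b+1)$. Let $S\subseteq\{0,\dots,T\}$ contain $0$ and $T$. Two consecutive elements $a<b$ of $S$ form an *arc*. Its *gap* is $b-a$, and $D[a,b)$ is the *lot* ordered at $a$. Put

$$H(a,b)=\sum_{a\le t<b}(t-a)d_t,$$

and let $H(S)$ be the sum of $H(a,b)$ over the arcs of $S$. Inserting a period $s$ into an arc $(a,b)$ lowers $H(S)$ by exactly $(s-a)D[s,b)$.

A *nested plan* is a family of such sets with $S_i\subseteq S_{\sigma(i)}$ for all $i\neq1$. We say that $i$ *orders* at the elements of $S_i$. The cost of the plan is

$$\sum_{i=1}^N\big(K_i(|S_i|-1)+h_iH(S_i)\big). \tag{1}$$

The next lemma is classical [5, 12]. We include a proof for completeness.

**Lemma 1.** *The optimal cost is the minimum of (1) over nested plans. Moreover, if $d_s=0$, then replacing $s$ by $s+1$ in every set that contains it preserves nestedness and increases neither $|S_i|$ nor $H(S_i)$.*

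*Proof.* Given a nested plan, let each item produce $D[a,b)$ at the start of each of its arcs $(a,b)$. This is feasible and costs at most (1).

Conversely, take a feasible solution. Let $Q_{it}$ be the cumulative production of $i$ through period $t$, and let $R_i$ consist of its production periods and $T$. Put $S_1=R_1$. Working upstream, obtain $S_i$ by rounding each element of $R_i$ up to the nearest element of $S_{\sigma(i)}$. Then $|S_i|\le|R_i|$.

Let $n_i(t)$ be the first element of $S_i$ after $t$. We claim that $Q_{it}\ge D[0,n_i(t))$. This is clear for $i=1$. For $i\ne1$, let $s$ be the first element of $R_i$ after $t$. By induction,

$$Q_{it}=Q_{i,s-1}\ge Q_{\sigma(i),s-1}\ge D[0,n_{\sigma(i)}(s-1))\ge D[0,n_i(t)),$$

because $n_{\sigma(i)}(s-1)$ belongs to $S_i$ and exceeds $t$. Hence the total echelon stock $\sum_t(Q_{it}-D[0,t])$ is at least $H(S_i)$.

For the last statement, note that after the replacement no positive demand is served from an earlier period than before. ∎

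**Quadratic costs.** Let $P\subseteq\{0,\dots,T\}$ be a set of even integers that contains $0$ and $T$. For $s\in P\setminus\{T\}$, let $s^+$ be the next element of $P$ and set $d_s=s^+-s$. All other demands are zero. By Lemma 1, we need only consider plans contained in $P$.

Set $h_1=0$. Every other item gets a *period* $p_i$, a *weight* $\gamma_i$ and a *type* $\epsilon_i\in\{0,1\}$, where $p_i$ and $\gamma_i$ are positive integers. Its costs are

$$h_i=2\gamma_i,\qquad K_i=\gamma_i(p_i^2-\epsilon_i).$$

**Lemma 2.** *Up to an additive constant that is computable in polynomial time, a nested plan contained in $P$ costs*

$$K_1(|S_1|-1)+\sum_{i\ne1}\gamma_i\sum_{\text{gaps }g\text{ of }S_i}\big((g-p_i)^2-\epsilon_i\big). \tag{2}$$

*Proof.* We have $2(s-a)(s^+-s)=(s^+-a)^2-(s-a)^2-(s^+-s)^2$. Summing over $s\in P\cap[a,b)$ and over all arcs $(a,b)$ gives

$$2H(S_i)=\sum_{\text{gaps of }S_i}g^2-\sum_{\text{gaps of }P}g^2 .$$

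Thus, up to a constant, item $i$ costs $\gamma_i\sum_g(g^2+p_i^2-\epsilon_i)$. The gaps of $S_i$ sum to $T$, so completing the square changes this by the constant $2\gamma_ip_iT$. ∎

An item of type 0 is called *elastic*. An item of type 1 is called *rigid*, and will always have an odd period. Since all gaps are even, every term of (2) is nonnegative. We call the order set of a rigid item *regular* if all its gaps equal $p_i\pm1$. A regular set contributes zero to (2), and any other set contributes at least $8\gamma_i$.

**The reduction.** Let $G$ be a graph with vertices $1,\dots,n$ and $m\ge1$ edges. Assign the first $m$ primes above $8nm$ to the edges. Let $\pi_e$ be the prime of edge $e$, and let $\Pi$ be the largest of them. It is bounded by a polynomial in $n$ and $m$.

Choose an integer $L'\in(4\Pi^3,4\Pi^3+\Pi]$ whose distance from every multiple of every $\pi_e$ is at least $2n$. Each edge excludes at most $4n\lceil\Pi/\pi_e\rceil\le8n\Pi/\pi_e<\Pi/m$ values, so such an integer exists and can be found by enumeration. Put $L=2L'$ and $T=2L$.

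The distance from $L$ to each multiple of $2\pi_e$ is at least $4n$. Hence there is an odd integer $p_e$ with

$$|L-\pi_ep_e|\le\pi_e-4n. \tag{3}$$

For each edge $e$ and each endpoint $v$ of $e$, fix a sequence $W_{e,v}$ of the form

$$0=t_0<t_1<\dots<t_{2\pi_e}=T,\qquad t_j-t_{j-1}=p_e\pm1,\qquad t_{\pi_e}=L+4v.$$

Such a sequence exists because, by (3), both numbers $L\pm4v-\pi_ep_e$ are odd and have absolute value at most $\pi_e$. All its terms are even.

Let $P$ be the union of these sequences. The end item has $K_1=1$. For every edge $e$ it has a rigid predecessor with period $p_e$ and weight $T$.

**Analysis.** The primes keep the orders of different components apart, except at the two ends and the middle of the horizon.

**Lemma 3.** *Let $S_e\subseteq P$ be a regular set for each edge $e$. Then $S_e$ contains $L+4v_e$ for some endpoint $v_e$ of $e$, and*

$$\Big|\bigcup_eS_e\Big|=2+\sum_e(2\pi_e-2)+|\{v_e: e\in E(G)\}|.$$

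*Proof.* By (3), every gap of $S_e$ differs from $L/\pi_e$ by less than 2. Its point $t_j$ of index $j$ is therefore within $2j$ of $jL/\pi_e$. Since $L/\pi_e>2(2\pi_e+1)$, the set has exactly $2\pi_e$ gaps. So $t_j$ lies in the window of radius $4\Pi$ around $jL/\pi_e$. The same holds for the sequences $W_{e,v}$.

Two different centers $jL/\pi_e$ and $j'L/\pi_f$ are at least $L/\Pi^2>8\Pi$ apart, so their windows are disjoint. Because the primes are distinct, different edges share only the centers $0$, $L$ and $2L$. Hence $S_e$ has $2\pi_e-2$ points that belong to no other $S_f$, and each of them is the point with the same index in one of the two sequences of $e$.

In particular, $t_{\pi_e-1}$ is the corresponding point of $W_{e,v}$ for some endpoint $v$. Then $t_{\pi_e}$ is within 2 of $L+4v$. All points of $P$ in the middle window are congruent modulo 4, so $t_{\pi_e}=L+4v$. The formula follows. ∎

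A plan with regular sets has value at most $T$ in (2), and every other plan has value at least $8T$. By Lemma 3, regular sets determine a vertex cover $\{v_e\}$. Conversely, given a vertex cover, we can take $S_e=W_{e,v}$ for an endpoint $v$ in the cover, and let $S_1=\bigcup_eS_e$. The minimum of (2) is thus $1+\sum_e(2\pi_e-2)$ plus the size of a minimum vertex cover. The horizon and all data are polynomially bounded integers, so we have proved our first theorem.

**Theorem 1.** *The assembly problem is strongly NP-hard, even with time-invariant costs and with every component going directly into the end item.*

The choice $h_1=0$ is inessential. Since $H(S_1)\le T^2$, we may multiply all costs by $T^2+1$ and then set $h_1=1$.

## 3 General Dynamic Programming Framework

In this section we describe one algorithm for arbitrary product structures, and analyze it in two ways. It extends the interval recursion for serial systems [12, 15] by recording how the orders inside an interval attach to those outside.

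**The canonical plan.** Give the arc $(a,b)$ of item $i$ the vector

$$\big(K_i+h_iH(a,b),\;H(a,b),\;2^{N(T-a)+i}\big).$$

The *value* of a nested plan is the sum of its arc vectors, and values are compared lexicographically. The third coordinate determines the plan, so there is a unique plan $S^*$ of least value. It is optimal. By Lemma 1, it has no order in a period of zero demand.

**Signatures.** For $0\le l<r\le T$, let $J=(l,r)$ denote the set of periods strictly between $l$ and $r$. A *partial plan* on $J$ specifies, for each period of $J$, a set of ordering items that is closed under taking successors. There are at most $(N+1)^w$ such sets.

A *signature* for $J$ gives each item a label. The label is either *idle*, or a pair $(\alpha,\beta)$ of integers with $0\le\alpha\le\beta\le T$, $\alpha<r$ and $\beta>l$. A *break* is an item whose label differs from that of its successor. A partial plan *fits* the signature if:

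- idle items have no order in $J$;
- for an item labeled $(\alpha,\beta)$, its orders in $J$ lie in $[\alpha,\beta]$ and include each of $\alpha,\beta$ that belongs to $J$.

To compute the value of a fitting partial plan, take for each non-idle item the set formed by $\alpha$, $\beta$ and its orders in $J$, and sum the vectors of the arcs of these sets.

A signature is *valid* if the restriction of $S^*$ to $J$ fits it and, for each item $i$ labeled $(\alpha,\beta)$:

- if $\alpha\notin J$, then $\alpha$ is the last element of $S_i^*$ that is at most $l$;
- if $\beta\notin J$, then $\beta$ is the first element of $S_i^*$ that is at least $r$.

**The algorithm.** The algorithm has a parameter $\kappa$. For every interval $(l,r)$, in order of length, it computes a table of partial plans. If $r=l+1$, the table contains only the empty plan.

Otherwise it forms *candidates* in all possible ways by choosing a period $s\in(l,r)$, a plan from the table of $(l,s)$, a successor-closed set for $s$, and a plan from the table of $(s,r)$. For every signature with at most $\kappa$ breaks, it stores the fitting candidate of least value, if there is one. At the end it returns the best plan in the table of $(0,T)$.

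There are $(NT)^{O(\kappa+1)}$ such signatures, so the running time is $(NT)^{O(\kappa+w)}$. Here and below we omit a polynomial factor for arithmetic.

**Analysis.** Call an interval *good* if it has a valid signature with at most $\kappa$ breaks.

**Lemma 4.** *Suppose that $(0,T)$ can be split recursively, one period at a time, so that all nonempty intervals that arise are good. Then the algorithm returns $S^*$.*

*Proof.* Fix a valid signature for $J$, and replace the restriction of $S^*$ to $J$ by any fitting partial plan. The result is nested. Idle items are unaffected. An item labeled $(\alpha,\beta)$ keeps its orders up to $\alpha$ and from $\beta$ onward, and all its other orders lie in $J$. The total value therefore changes by exactly the difference between the values of the two partial plans. So the restriction of $S^*$ is the unique fitting partial plan of least value.

By induction on length, this restriction is a candidate for each interval in the splitting. Since the interval is good, the restriction is stored. ∎

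From now on, all orders refer to $S^*$.

**Lemma 5.** *The condition of Lemma 4 holds with $\kappa=k+1$.*

*Proof.* Fix a longest line, and always split at a period in which the largest number of its items order. By induction, an item of this line that orders in one of the resulting intervals $(l,r)$ also orders at $l$ and at $r$. Label these items $(l,r)$, and label the rest of the line idle. This creates at most one break on the line.

Label each of the other $k$ items by its last order at or before $l$ and its first order at or after $r$. The resulting signature is valid and has at most $k+1$ breaks. ∎

### 3.1 Systems with Few Raw Materials

For the second bound we use a single exchange operation.

**Lemma 6.** *Suppose that item $j$ orders at $s$ but not at $s'$, where $0<s,s'<T$, and that either $j=1$ or $\sigma(j)$ orders at $s'$. Then the subtree of $j$ contains an item $i$ that orders at $s$ and for which replacing $s$ by $s'$ does not decrease $H(S_i^*)$.*

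*Proof.* No item in the subtree orders at $s'$. Make the replacement for all items in the subtree that order at $s$. The plan stays nested, and each item keeps its number of orders. If $H$ decreased for all these items, the first coordinate of the value would not increase and the second would decrease. This contradicts the choice of $S^*$. ∎

Delete the edge from $i$ to $\sigma(i)$ whenever $\sigma(i)$ has at least two predecessors. The tree falls into fewer than $2w$ paths, which we call *segments* and list in the upstream direction.

**Lemma 7.** *Fix a segment and a period $t$. For each item of the segment take its last order at or before $t$, and let $a_1>\dots>a_\nu$ be the distinct periods obtained. Then*

$$4^{j-1}d_t^2\le T\cdot D[a_j,t]^2\qquad\text{for }1\le j<\nu.$$

*Proof.* Put $g_j=a_j-a_{j+1}$ and $E_j=D[a_j,t]$, and let $2\le j<\nu$. Apply Lemma 6 to the first item of the segment whose last order is $a_j$, with $s=a_j$ and $s'=a_{j-1}$.

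Since $j<\nu$, the item that the lemma provides lies in the segment, and its last order at or before $t$ is $a_j$. By nestedness it also orders at $a_{j+1}$. Its orders $a$ and $b$ immediately before and after $a_j$ therefore satisfy $a\ge a_{j+1}$ and $b>t$. The change in $H$ is nonnegative, so

$$0\le(a_j-a)D[a_j,a_{j-1})-g_{j-1}D[a_{j-1},b)\le g_j(E_j-E_{j-1})-g_{j-1}E_{j-1}.$$

Using $E_j^2\ge4E_{j-1}(E_j-E_{j-1})$, we obtain

$$g_jE_j^2\ge4g_{j-1}E_{j-1}^2.$$

The lemma follows because $1\le g_j\le T$ and $E_1\ge d_t$. ∎

Lemma 7 gives a logarithmic bound only for orders whose associated demands are of comparable size. The next lemma removes any dependence on the range of the demands. Fix an interval $J$ whose largest demand is $\delta>0$. Call a period of $J$ *heavy* if some item orders a lot larger than $T^2\delta$ in it, and *light* otherwise.

**Lemma 8.** *(a) At most $w$ periods of $J$ are heavy. (b) An item that orders in a light period of $J$ orders in every period $s$ of the horizon with $d_s>T^3\delta$.*

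*Proof.* (a) Lots in a given period can only grow in the upstream direction. For each heavy $s$ we can therefore choose an item $i(s)$ whose lot at $s$ exceeds $T^2\delta$ and none of whose predecessors orders at $s$. If there are more than $w$ heavy periods, then two of them, $s<s'$, have their chosen items on a common line.

Since $D[s,s')\le T\delta$, item $i(s)$ does not order at $s'$. It is therefore strictly upstream of $i(s')$. Let $j$ be the predecessor of $i(s')$ on the common line. It orders at $s$ but not at $s'$.

Consider any item in the subtree of $j$ that orders at $s$. Inserting $s'$ lowers its $H$ by at least the lot of $i(s')$ at $s'$, which exceeds $T^2\delta$. Deleting $s$ afterwards raises $H$ by at most $T\cdot D[s,s')\le T^2\delta$. This contradicts Lemma 6.

(b) Suppose that $i$ orders in a light period $f$ but not at $s$. On the path from $i$ to the end item, let $j$ be the item closest to the end item that does not order at $s$. It orders at $f$. For any item in its subtree that orders at $f$, deleting $f$ raises $H$ by at most $T^3\delta$, and then inserting $s$ lowers $H$ by at least $d_s$. This again contradicts Lemma 6. ∎

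**Lemma 9.** *The condition of Lemma 4 holds with $\kappa=2w(2w+4+6\lceil\log_2T\rceil)$.*

*Proof.* Always split at a period of largest demand. Let $J=(l,r)$ be a resulting interval, with largest demand $\delta$. Then $l=0$ or $d_l\ge\delta$, and $r=T$ or $d_r\ge\delta$. If $\delta=0$, we label every item idle. Assume that $\delta>0$.

Label the items without orders in $J$ idle. For any other item $i$, let $f_i$ be its first order in $J$, and let $\beta_i$ be its last order at or before $r$. If $f_i$ is heavy, put $\alpha_i=f_i$. Otherwise let $\alpha_i$ be its last order at or before $l$. The labels $(\alpha_i,\beta_i)$ give a valid signature.

We count the breaks in one segment. Its non-idle items form an initial part. The first item and the first idle item account for at most two breaks.

Along the non-idle part, $\beta_i$ is nonincreasing. If $r=T$, it is constant. Otherwise $D[\beta_i,r]\le Td_r$, and Lemma 7 with $t=r$ shows that $\beta_i$ changes at most $1+\frac32\log_2T$ times.

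The period $f_i$ is nondecreasing along the segment. By Lemma 8(a), at most $2w$ changes of $\alpha_i$ involve an item whose $f_i$ is heavy.

The remaining changes of $\alpha_i$ occur between two items whose first orders in $J$ are light. There are none if $l=0$. Otherwise use the notation of Lemma 7 with $t=l$. Each such change leads to a new value $\alpha_i=a_j$ with $j\ge2$. By Lemma 8(b), every demand in $(a_j,l]$ is at most $T^3\delta$, so $D[a_{j-1},l]\le T^4d_l$. Lemma 7 gives $4^{j-2}\le T^9$. Hence there are at most $1+\frac92\log_2T$ such changes.

Summing these bounds over fewer than $2w$ segments completes the proof. ∎

Since $w\le k+1$, Lemmas 4, 5 and 9 yield the following bounds.

**Theorem 2.** *With nonnegative time-invariant costs and arbitrary rational demands, the assembly problem can be solved exactly in time $(NT)^{O(k+1)}I^{O(1)}$, and in time $(NT)^{O(w^2+w\log T)}I^{O(1)}$.*

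## 4 Extended Reduction for Two Serial Lines

In this section we show that, under ETH, the logarithm in Theorem 2 is necessary already for $w=2$. We first encode a clique of size $q$ in a labeling problem. We then realize that problem with two lines of $q+1$ components each.

**The labeling problem.** Let $M=9^q$. The input consists of nonempty sets $V_\tau\subseteq\{1,\dots,n\}$ for $0\le\tau\le M$, with $V_0=V_M=\{1\}$, and of *rewards* $\rho_\tau:\{1,\dots,n\}^2\to\mathbb Z_{\ge0}$ for $0\le\tau<M$. A *labeling* chooses $v_\tau\in V_\tau$ for $0\le \tau\le M$, and sets $v_\tau=1$ for all other integers $\tau$. The goal is to minimize

$$F(v)=\sum_{\ell=0}^{q-1}\sum_{j\in\mathbb Z}\big(v_{j9^\ell}-v_{(j+2)9^\ell}\big)^2-\sum_{\tau=0}^{M-1}\rho_\tau(v_\tau,v_{\tau+1}). \tag{4}$$

**Lemma 10.** *Given a simple graph $G$ with at least one edge and an integer $q\ge2$, one can construct a labeling instance and an integer $\Lambda$ such that $\min F\le-\Lambda$ if and only if $G$ has a clique of size $q$. The running time, $n$ and all rewards are polynomial in $|V(G)|$ and $9^q$.*

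*Proof.* Let $1,\dots,n$ enumerate the triples $(x,y^-,y^+)$ of vertices in which $y^-$ and $y^+$ are both adjacent to $x$.

*Registers.* Every $\tau$ with $0<\tau<M$ has a unique form $(9c+i)9^\ell$ with $1\le i\le8$. If $i\in\{2,7\}$, put $V_\tau=\{1\}$. Otherwise call $\tau$ *free* and put $V_\tau=\{1,\dots,n\}$. The free indices are partitioned into the *registers*

$$\mathcal R(\ell,c)=\{(9c+i)9^\ell: i=\pm1,\pm3,\pm5\}\cap(0,M),$$

where $0\le\ell<q$ is the *level* and $0\le c\le9^{q-\ell-1}$.

Consider a squared term of (4). If one of $j,j+2$ is divisible by 9, the other is congruent to $\pm2$, so the corresponding index is not free. If both indices are free, then $(j,j+2)$ is congruent modulo 9 to $(4,6)$, $(6,8)$, $(8,1)$, $(1,3)$ or $(3,5)$. These terms join exactly the consecutive members of each register. The remaining squared terms sum to $\sum_{\tau\text{ free}}m_\tau(v_\tau-1)^2$ for certain integers $0\le m_\tau\le2q$. Put $m_\tau=0$ for the other indices.

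*Links.* A *link* of level $\ell$ at position $j$ is an equation between one coordinate of $v_{j9^\ell}$ and one coordinate of $v_{(j+1)9^\ell}$, written in that order. There are no links of level $q$. For $\ell=q-1,\dots,0$ and $0\le c<9^{q-\ell-1}$, create the following links of level $\ell$.

- At position $9c+4$, create the *primary* link $x=x$.
- If level $\ell+1$ has a link $z=z'$ at position $c$, create its three *children*: the link $z=y^+$ at position $9c$, the link $y^+=y^-$ at position $9c+3$, and the link $y^-=z'$ at position $9c+8$.

Each level has at most one link at each position, and all links join free indices. The links at positions $9c+3$ and $9c+4$ join $\mathcal R(\ell,c)$ and $\mathcal R(\ell,c+1)$. If $v$ is constant on every register, then the three children of a link together imply that link, and all four equations have the same common value.

Let $\Lambda$ be the number of links of level 0. Define $\rho_\tau(v,v')=m_\tau(v-1)^2$, and add 1 if level 0 has a link at position $\tau$ that $(v,v')$ satisfies. Then $F\ge-\Lambda$. Equality holds exactly when $v$ is constant on every register and satisfies all links of level 0.

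*Correctness.* Suppose that equality holds. By induction on the level, all links hold. The primary links show that all registers of level $\ell$ have the same first coordinate $x_\ell$. Let $\ell<\ell'$. Start from a primary link of level $\ell'$ and pass repeatedly to the first child, down to level $\ell$. This shows that $x_{\ell'}$ is the $y^+$-coordinate of a register of level $\ell$. Hence $x_\ell$ and $x_{\ell'}$ are adjacent, and we have a clique.

Conversely, let $x_0,\dots,x_{q-1}$ be a clique. Give each primary link of level $\ell$ the value $x_\ell$, and let children inherit the value of their parent. In $\mathcal R(\ell,c)$ set $x=x_\ell$, and let $y^-$ and $y^+$ be the values of the links of level $\ell+1$ at positions $c-1$ and $c$. If such a link is absent, use any neighbor of $x_\ell$. These triples are admissible. By downward induction on the level, both sides of each link equal its value. ∎

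**Columns and items.** Fix a labeling instance. Let $R=\max_\tau\sum_{v,v'}\rho_\tau(v,v')$, let $u$ be the smallest odd integer with $u\ge M+R+2$, and put

$$U=8n^2,\quad \pi_A=U+1,\quad\pi_B=U+3,\quad\mu=\pi_A\pi_B,\quad X=u(u+1)M,$$

$$C=2X\mu,\quad\Gamma=8(2q+1)Cn^2U^2,\quad\omega=2\Gamma+2U+1,\quad T=\omega C.$$

Every point of $P$ will have the form $\omega c+o$, with a *column* $0\le c\le C$ and an *offset* $o$ such that $|o|\le U$ and $o\equiv c\pmod2$. Such points are even. The multiples of $\pi_A$ are the *$A$-columns*, and the multiples of $\pi_B$ are the *$B$-columns*. As $\pi_A$ and $\pi_B$ are coprime, the common columns are the multiples of $\mu$. We call column $s\mu$ *station* $s$.

We use the costs of Lemma 2, with $K_1=16n^2$. Two lines $A$ and $B$ feed the end item. Listed upstream, their components are as follows.

- Line $A$ has a rigid item of period $\omega\pi_A$ and weight $\Gamma$. It is followed by elastic items $\ell=0,\dots,q-1$ of period $2\omega\mu u9^\ell$ and weight $n^2$.
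- Line $B$ has a rigid item of period $\omega\pi_B$ and weight $\Gamma$. It is followed by elastic items $\ell=0,\dots,q-1$ of period $2\omega\mu(u+1)9^\ell$ and weight 1.

Line $A$ will represent the even indices and line $B$ the odd ones. The elastic items will produce the squared terms of (4), and the orders shared by the two rigid items will produce the rewards.

The *anchor* of an integer $\tau$ is station $X+\tau u$ if $\tau$ is even, and station $X+\tau(u+1)$ if $\tau$ is odd. Note that $X/u$ is an even multiple of $M$, while $X/(u+1)$ is an odd multiple of $M$. This gives the following property.

(A) The stations divisible by $2u9^\ell$ are the anchors of the even multiples of $9^\ell$. The stations divisible by $2(u+1)9^\ell$ are the anchors of the odd multiples of $9^\ell$.

**The permitted periods.** For $0\le\tau<M$, consider the $R$ stations

$$X+\tau u+M+1,\ \dots,\ X+\tau u+M+R.$$

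Assign each pair $(v,v')$ to exactly $\rho_\tau(v,v')$ of them, using no station twice. The assigned stations are the *tests* of $\tau$.

For $0\le\tau\le M$, the *range* of $\tau$ consists of all columns from station $X+(\tau-1)u+M$ to station $X+\tau u+M+R+1$. The choice of $u$ ensures the following facts.

- All ranges lie strictly inside the horizon, and ranges of indices of the same parity are disjoint.
- The range of $\tau$ contains the anchor of $\tau$, and the anchor of no other index of that parity.
- The tests of $\tau$ lie in the interiors of the ranges of $\tau$ and $\tau+1$.
- No anchor and no endpoint of a range is a test.

Let $\chi(c)=c\bmod2$. We define a function $\zeta$ on the $A$-columns. At a station that is not a test, put $\zeta=\chi$. At a test of $\tau$, let $x$ and $y$ be the entries of its pair that correspond to the even and the odd index among $\tau,\tau+1$, respectively, and put

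$$\zeta=\chi-4x-4ny.$$

Between stations, interpolate $\zeta$ by steps of $\pm1$ within $[-U,1]$. This is possible because there are $\pi_B>U+1$ steps and the parities agree.

For each $A$-column $c$ with $0<c<C$, define a set $O_A(c)$ of offsets by the table below, using even $\tau$. For each such $B$-column define $O_B(c)$, using odd $\tau$.

| Column $c$ | $O_A(c)$ | $O_B(c)$ |
|---|---|---|
| in the range of $\tau$ | $\{\zeta(c)+4v: v\in V_\tau\}$ | $\{\chi(c)-4nv: v\in V_\tau\}$ |
| the anchor of $\tau\notin[0,M]$ | $\{4\}$ | $\{-4n\}$ |
| any other column | all $o\in[1,U]$ with $o\equiv c \pmod 2$ | all $o\in[-U,-1]$ with $o\equiv c\pmod 2$ |

Let $P$ consist of $0$, $T$ and all points described by these sets.

**Analysis.** We first determine the regular sets of the two rigid items.

**Lemma 11.** *Let $S_A,S_B\subseteq P$ be regular sets for the rigid items. Then $S_A$ consists of one point in each $A$-column, and $S_B$ of one point in each $B$-column. There is a labeling $v$ such that, at the anchor of any $\tau$ strictly inside the horizon, $S_A$ has offset $4v_\tau$ if $\tau$ is even and $S_B$ has offset $-4nv_\tau$ if $\tau$ is odd. Moreover,*

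$$|S_A\cap S_B|=2+\sum_{\tau=0}^{M-1}\rho_\tau(v_\tau,v_{\tau+1}).$$

*Every labeling arises in this way.*

*Proof.* Since $\omega>2U+1$, a gap of $\omega\pi_A\pm1$ advances the column by $\pi_A$ and changes the offset by $\pm1$. The same holds for $B$. Outside the stations, each set can use only the offsets of its own line.

Consider an interior station $c$ that is not a test. There $O_A(c)$ is positive and $O_B(c)$ is negative. In the preceding $A$-column all offsets are positive, since $\zeta\ge-1$ there. In the preceding $B$-column all offsets are negative. So each set again uses an offset of its own line, and the two sets do not meet at $c$.

Next consider two consecutive $A$-columns $c',c$ in the range of an even $\tau$, and suppose that $S_A$ has offset $\zeta(c')+4v$ at $c'$. Its two possible next offsets differ by 2, and one of them is $\zeta(c)+4v$. The offsets available to it at $c$ are all congruent modulo 4. At a test this holds for the whole of $O_A(c)\cup O_B(c)$. Hence the next offset is $\zeta(c)+4v$. So a single value $v_\tau\in V_\tau$ is used throughout the range. The same argument applies to $S_B$ and odd $\tau$. This defines the labeling, and the offsets at the anchors are as claimed because anchors are even columns and are not tests.

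At a test with entries $x,y$, let $v$ and $v'$ be the values used by $S_A$ and $S_B$. The sets meet exactly when

$$4v-4x-4ny=-4nv',$$

that is, when $v-x=n(y-v')$. Since $|v-x|<n$, this means that $(v,v')=(x,y)$. The tests of $\tau$ therefore contribute $\rho_\tau(v_\tau,v_{\tau+1})$ common points. The points $0$ and $T$ contribute two more.

Conversely, a labeling prescribes the offsets of each line in its ranges, at its other anchors and at the two ends. Each remaining stretch joins two different stations, so it has at least $U+1$ steps. Its end offsets have the correct parities, and they lie in $[0,U]$ for $A$ and in $[-U,0]$ for $B$. It can therefore be filled with steps of $\pm1$ inside $[1,U]$ or $[-U,-1]$, respectively. ∎

**Lemma 12.** *The minimum of (2) equals $16n^2\big(\min F+C/\pi_A+C/\pi_B+4q-1\big)$.*

*Proof.* Call a nested plan in $P$ *proper* if both rigid items are regular, $S_1=S_A\cup S_B$, and every arc of an elastic item $i$ spans exactly $p_i/\omega$ columns.

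Each number $p_i/\omega$ is a multiple of $\mu$ and divides $C$, and along a line each of them divides the next. So every pair of regular sets extends to exactly one proper plan. In that plan, each of the $2q+1$ non-rigid items has at most $2C$ arcs, and each arc contributes at most $4n^2U^2$ to (2). The total is at most $\Gamma$.

An irregular rigid item contributes more than $\Gamma$. An elastic arc that spans a wrong number of columns contributes at least $(\omega-2U)^2>\Gamma$. Additional points in $S_1$ only increase the cost. Hence an optimal plan is proper.

Let $v$ be the labeling of a proper plan. By Lemma 11, the end item contributes

$$16n^2\Big(C/\pi_A+C/\pi_B-1-\sum_\tau\rho_\tau(v_\tau,v_{\tau+1})\Big).$$

By (A), the arcs of the two elastic items of level $\ell$ join the anchors of $j9^\ell$ and $(j+2)9^\ell$, with $j$ even on line $A$ and odd on line $B$. By the choice of weights, each interior arc contributes $16n^2(v_{j9^\ell}-v_{(j+2)9^\ell})^2$. All nonzero squared terms of (4) occur in this way.

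Finally, the first and last arcs of an elastic item join offset 0 to the anchor of an index outside $[0,M]$. Each of these $4q$ arcs contributes $16n^2$. We add the contributions and use the last statement of Lemma 11. ∎

Lemmas 10 and 12 reduce the search for a clique of size $q$ to a two-line instance with $N=2q+3$ and $k=q+1$. The running time of the reduction, the horizon and all data are bounded by $(9^q|V(G)|)^{O(1)}$.

We now apply the standard grouping argument. Given a 3-SAT formula with $m$ clauses, divide the clauses into $q=\lceil\sqrt m\,\rceil$ groups of at most $q$ clauses each. Create a vertex for each group and each assignment to its variables that satisfies its clauses. Join two vertices if they belong to different groups and are consistent. The graph has at most $q8^q$ vertices, and it has a clique of size $q$ exactly when the formula is satisfiable. The resulting assembly instance has length $I=2^{O(\sqrt m)}$. An algorithm with running time $I^{o(\log I)}$ would thus decide the formula in time $2^{o(m)}$.

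In addition, Chen, Huang, Kanj and Xia [3] proved that, under ETH, the existence of a clique of size $q$ cannot be decided in time $f(q)|V(G)|^{o(q)}$ for any computable $f$. Since $k=q+1$, this bound transfers as well.

**Theorem 3.** *Assume ETH. Consider the assembly problem with time-invariant costs and two serial lines that feed the end item, with all data written in unary. It cannot be solved in time $I^{o(\log I)}$, nor in time $f(k)I^{o(k)}$ for any computable $f$.*

### 4.1 The Classification

To *remove* a component is to delete it and attach its predecessors to its successor. Let $\mathcal C$ be a class of product structures that is closed under this operation.

If $w$ is unbounded on $\mathcal C$, we can remove all components except any chosen number of raw materials. So $\mathcal C$ contains all two-level structures, and Theorem 1 applies.

Suppose instead that $w$ is bounded and $k$ is not. The $w$ lines of a structure cover all its items, so some line has at least $k/w$ items outside a given longest line. The longest line has at least as many items outside that line. By removing all other components, we see that $\mathcal C$ contains every structure made of two serial lines that feed the end item. So Theorem 3 applies.

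Theorem 2 supplies the upper bounds. Under ETH, no NP-hard problem has a quasi-polynomial algorithm. This completes the proof of the final theorem.

**Theorem 4.** *Let $\mathcal C$ be a class of product structures that is closed under the removal of components. Consider the assembly problem on $\mathcal C$ with nonnegative time-invariant costs.*

1. *If $k$ is bounded on $\mathcal C$, the problem can be solved in polynomial time.*
2. *If $k$ is unbounded and $w$ is bounded, it can be solved in time $I^{O(\log I)}$. Under ETH, it cannot be solved in time $I^{o(\log I)}$, and it is not NP-hard.*
3. *If $w$ is unbounded, it is strongly NP-hard.*
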